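\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gn}{\mathbb G_n}

\title{Joint Multivariate Niche Overlap:\\ Characterization and Nonparametric Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based inference for the overlap of ecological niches is well developed for one trait. Its multivariate version is a vector of marginal indices, which cannot see how traits are combined. We determine all joint indices that keep the properties of the univariate one. In each dimension $d$, exactly one index is linear under pooling, equals $1/2$ for identical niches, satisfies $I(F,G)+I(G,F)\le1$, approaches one for suitable subpopulations, is robust, and is invariant under monotone transformations and permutations of the traits. No shape is assumed for the niche. These properties force it to be a nested family of boxes whose $2d$ faces remove probability at equal rates. We show that a simple rank statistic estimates the index at the minimax rate, $\sqrt{d\log(2d)/n}$ in the size $n$ of the sample that defines the niche, over all absolutely continuous distributions. For continuous positive densities we prove asymptotic normality under arbitrary alternatives and obtain simultaneous confidence intervals for several species.
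\end{abstract}

\section{Introduction}
\citet{hutchinson} described the niche of a species as a region in a space of many environmental variables. This is a joint notion. Two species may tolerate the same temperatures and the same salinities, yet live at different combinations of the two. A measure of niche overlap should respond to such differences, and it should come with a statement of its sampling error.

For one trait, the index of \citet{parkinson}, which grew out of the dynamic range boxes of \citet{junker}, has a complete set of inference procedures. \citet{langthaler} extended it to several species. \citet{beck} treat several traits by applying it to each coordinate, and they leave the construction of a joint index with valid inference as an open problem. The joint methods used in ecology rely on a normal model \citep{swanson} or on estimated hypervolumes, whose boundaries depend on tuning parameters \citep{blonder}. Another candidate is the depth-based index of \citet{liu}, which requires the choice of a depth. \citet{gnettner} derive its null distribution under conditions on that depth, and they give a counterexample to the limit stated under alternatives by \citet{zuo}.

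This paper asks which joint indices are possible at all. We list six properties of the univariate index and find every index on $\R^d$ that has them (Theorem~\ref{thm:char}). The solutions form a simplex, with one weight for each end of each trait axis, and symmetry among the traits leaves a single solution. We assume neither a depth function nor convex regions. That the niche is a nested family of hypervolumes, that these are boxes, and how the boxes move are all conclusions. We then determine the minimax rate for estimating the index in any dimension (Theorem~\ref{thm:rate}) and its limit distribution under alternatives (Theorem~\ref{thm:clt}).

Several ingredients have a history. Our estimator is the Mann--Whitney statistic computed from statistically equivalent blocks \citep{tukey} that are cut in a spiral. It was suggested as a test statistic by \citet{anderson}, and its exact null distribution is classical. \citet{holcombe} reviews such tests and studies their power by simulation. To our knowledge, the parameter that this statistic estimates has not been characterized, and its rate and non-null limit have not been derived. The population construction is an instance of the simultaneous eating procedure of \citet{bm}. It is also an analogue, with finitely many normal directions, of the Gauss-map transport of \citet{bk}, and our proof of its stability resembles their proof of uniqueness. The characterization passes through a random dictatorship theorem in the spirit of \citet{pp}, where a clone condition \citep[cf.][]{tideman} takes the place of the Pareto principle. Its last step is the device of \citet{minty} for monotone operators.

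Section~\ref{sec:methods} contains the model and the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in Appendix~\ref{app}.

\subsection{Motivating Example}\label{sec:mot}
Suppose that $d$ traits are standard normal in each of two species. They are independent in the first species and have common correlation $\varrho>0$ in the second. Every marginal overlap index equals $1/2$, the value for identical niches. For $\varrho$ near one, however, the second species is confined to a thin tube around the diagonal. As $\varrho\to1$, the two directed values of the joint index defined below tend to $d/(d+1)$ and $1/(d+1)$; see Example~\ref{ex:normal}. With three traits, as in the isotope data of \citet{swanson}, these limits are $3/4$ and $1/4$.

\section{Statistical Methods}\label{sec:methods}

\subsection{Statistical Model}
Let $\cP$ be the set of absolutely continuous distributions on $\R^d$, and write $\|F-F'\|=\sup_A|F(A)-F'(A)|$. A \emph{box} is a product of intervals. An \emph{index} is any map $I:\cP\times\cP\to[0,1]$, where $I(G,F)$ measures how far a species with distribution $G$ lies within the niche of a species with distribution $F$. For $d=1$, the index of \citet{parkinson} is
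\begin{equation}\label{eq:uni}
 P(X_{\rm low}<Y<X_{\rm up})=\int 2\min(F,1-F)\,dG .
\end{equation}
Here $Y\sim G$, and $X_{\rm low}$, $X_{\rm up}$ are drawn from the lower and the upper half of $F$, all independently. This index has the following properties.
\begin{itemize}
\item[(P1)] \emph{Pooling.} $I(\lambda G+(1-\lambda)G',F)=\lambda I(G,F)+(1-\lambda)I(G',F)$ for $\lambda\in[0,1]$.
\item[(P2)] \emph{Benchmark.} $I(F,F)=1/2$.
\item[(P3)] \emph{Reciprocity.} $I(G,F)+I(F,G)\le1$.
\item[(P4)] \emph{Rank invariance.} If $\phi$ applies an increasing bijection of $\R$ to each coordinate, and the images $\phi F$, $\phi G$ lie in $\cP$, then $I(\phi G,\phi F)=I(G,F)$.
\item[(P5)] \emph{Nesting.} $\sup\{I(G,F):G\ll F\}=1$.
\item[(P6)] \emph{Robustness.} If $\|F_n-F\|\to0$, then $\sup_G|I(G,F_n)-I(G,F)|\to0$.
\end{itemize}
The first three are recorded by \citet{beck}. Pooling allows a species to be compared with a whole community. Reciprocity says that two species cannot both lie deeper in each other's niche than in their own. Nesting says that a subpopulation restricted to the core of a niche has almost complete overlap with it. Robustness says that a small amount of contamination changes the index only slightly.

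We now construct joint indices. Put $m=2d$ and
\[
 \ell_{2s-1}(x)=x^{(s)},\qquad \ell_{2s}(x)=-x^{(s)},\qquad s=1,\dots,d .
\]
We call $j\in\{1,\dots,m\}$ a \emph{face}. Let $w=(w_1,\dots,w_m)$ be a probability vector and $\cJ=\{j:w_j>0\}$. Informally, the faces of a box move inwards from infinity during the time interval $[0,1]$, and face $j$ removes the remaining probability at rate $w_j$. Formally, for continuous distribution functions $U_j$ on $\R$, $j\in\cJ$, set
\[
 u_j(x)=U_j(\ell_j(x)),\qquad S(x)=\min_{j\in\cJ}u_j(x).
\]
Thus $u_j(x)$ is the time at which face $j$ reaches $x$. We call $(U_j)$ a \emph{$w$-peeling} of $F$ if
\begin{equation}\label{eq:peel}
 F\{x:u_j(x)=S(x)\le t\}=w_jt,\qquad j\in\cJ,\ t\in[0,1].
\end{equation}
Let $J(x)$ be the smallest minimizing face. Summing \eqref{eq:peel} over $j$ at $t=1$ shows that the minimizer is $F$-almost surely unique. Hence, for $X\sim F$, the variables $J(X)\sim w$ and $S(X)\sim U(0,1)$ are independent, and $U_j$ is the distribution function of $\ell_j(X)$ given $J(X)=j$.

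\begin{proposition}\label{prop}
Every $F\in\cP$ has exactly one $w$-peeling $(U^F_j)$. For $F,F'\in\cP$ and $j\in\cJ$,
\[
\sup_b|U_j^F(b)-U_j^{F'}(b)|\le\|F-F'\|/w_j .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{A1}.\end{proof}

We write $S_F$ and $J_F$ when the distribution matters. For $0<t<1$, let $b_j(t)=\min\{b:U_j(b)\ge t\}$. Then
\[
 B_t(F)=\{S_F\ge t\}=\{x:\ell_j(x)\ge b_j(t)\text{ for all }j\in\cJ\}
\]
is a box with $F$-probability $1-t$. The \emph{peeling index} is
\begin{equation}\label{eq:index}
 I_w(G,F)=\int S_F\,dG=\int_0^1G\bigl(B_t(F)\bigr)\,dt .
\end{equation}
It is the share of $G$ inside the niche of $F$, averaged over all coverage levels. For $d=1$, the weights $(1/2,1/2)$ give \eqref{eq:uni}, and the weights $(1,0)$ give the Mann--Whitney effect $\int F\,dG$.

\subsection{Characterization}
Our main result shows that there are no other indices.

\begin{theorem}\label{thm:char}
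Let $d\ge1$. An index satisfies {\rm(P1)--(P6)} if and only if it equals $I_w$ for some probability vector $w$, which is then unique. Exactly one of these indices is also invariant under permutations and sign changes of the coordinates, namely the one with $w_1=\dots=w_m=1/m$.
\end{theorem}
\begin{proof}See Appendix~\ref{A2}.\end{proof}

From now on, except in Appendices~\ref{A1} and~\ref{A2}, $I$ denotes the index with equal weights. It vanishes whenever the supports of $F$ and $G$ are separated along a single axis, although no such property was required. The theorem also settles the choice of depth in the rank-invariant setting. The index of \citet{liu} has properties (P1), (P2) and (P5) for any depth whose values have a continuous distribution. If it is rank invariant and robust, it therefore satisfies reciprocity only if it is a peeling index.

\subsection{Estimation}
Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_{n'}\sim G$ be independent samples. Let $j_r$ run cyclically through $1,\dots,m$ as $r=1,\dots,n$. At step $r$, remove the remaining $X$-observation with the smallest value of $\ell_{j_r}$, and call it $X_{(r)}$. Put $\widehat B_0=\R^d$ and
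\[
 \widehat B_r=\widehat B_{r-1}\cap\{x:\ell_{j_r}(x)>\ell_{j_r}(X_{(r)})\}.
\]
The estimators are
\[
 \widehat S(x)=\frac1n\sum_{r=1}^n\one\{x\in\widehat B_r\},\qquad
 \widehat I(G,F)=\frac1{n'}\sum_{i=1}^{n'}\widehat S(Y_i).
\]
The estimator $\widehat I$ depends only on the coordinatewise ranks and has no tuning parameter. After the pooled coordinates have been sorted, it takes $O(d(n+n'))$ operations.

\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(a)] For all $F\in\cP$, $x\in\R^d$, $n\ge1$ and $\varepsilon>0$,
\[
 P\Bigl(|\widehat S(x)-S_F(x)|>\varepsilon+\frac{2d}n\Bigr)\le12d\,\exp\Bigl(-\frac{n\varepsilon^2}{8d}\Bigr).
\]
\item[(b)] Let $\rho=\min\bigl\{1,\sqrt{d\log(2d)/n}+1/\sqrt{n'}\bigr\}$. There are absolute constants $c,C>0$ such that, for all $d$, $n$ and $n'$,
\[
 c\rho\le\inf_{\widetilde I}\sup_{F,G\in\cP}E|\widetilde I-I(G,F)|
 \le\sup_{F,G\in\cP}E|\widehat I(G,F)-I(G,F)|\le C\rho ,
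\]
where the infimum is over all estimators.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{A3}.\end{proof}

No smoothness or moment condition is involved. As $n'\to\infty$, uniformly consistent estimation is possible exactly when $d\log(2d)=o(n)$.

\subsection{Asymptotic Distribution and Resampling}
Now fix $d$ and consider $k\ge2$ independent samples of sizes $n_i$ from $F_1,\dots,F_k\in\cP$, with empirical distributions $\widehat F_i$. Let $N=\sum_in_i$, $\lambda_i=n_i/N$ and $H=\sum_i\lambda_iF_i$. By (P1), the overlap of the community with species $i$ and its estimator are
\[
 \mathcal I_i=I(H,F_i)=\sum_l\lambda_lI(F_l,F_i),\qquad
 \widehat{\mathcal I}_i=\sum_l\lambda_l\widehat I(F_l,F_i),
\]
where we set $\widehat I(F_i,F_i)=1/2$. We collect these in vectors $\mathcal I$ and $\widehat{\mathcal I}$.

\begin{assumption}\label{as1}
$\lambda_i\to\tau_i\in(0,1)$ for each $i$ as $N\to\infty$.
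\end{assumption}
\begin{assumption}\label{as2}
Each $F_i$ has a density that is continuous and positive on an open box, bounded or not, and zero outside it.
\end{assumption}

The boxes in Assumption~\ref{as2} may differ between species, and nothing is required of tails or density ratios. For such an $F$, let $\varphi_j(t)$ be the integral of the density over face $j$ of $B_t(F)$, and let $\varphi_{jj'}(t)$ be its integral over the intersection of faces $j$ and $j'$. An integral over a point is the value at that point, and $\varphi_{jj'}=0$ for opposite faces. Let $Q(t)$ be the symmetric $m\times m$ matrix with zero row sums and
\[
 Q_{jj'}(t)=\frac{\varphi_{jj'}(t)}{m\,\varphi_j(t)\varphi_{j'}(t)},\qquad j\ne j'.
\]
For $0<v\le t<1$, define the doubly stochastic matrices $\Pi(v,t)$ by $\partial_t\Pi(v,t)=Q(t)\Pi(v,t)$, with $\Pi(v,v)$ the identity. Finally, let
\[
 \kappa_F(x,z)=m\,\Pi_{J(x)J(z)}\bigl(S(z),S(x)\bigr)\quad\text{if }0<S(z)\le S(x)<1,
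\]
and $\kappa_F(x,z)=0$ otherwise. An extra observation at $z$ delays the face that removes it. The matrix $\Pi$ describes how this delay spreads to the other faces.

For resampling, draw $\lfloor n_i/2\rfloor$ observations without replacement from each sample \citep[cf.][]{wu}. Let $\widehat{\mathcal I}^*$ be computed from these half-samples, with the original $\lambda_i$. We write $Fg=\int g\,dF$.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as1} and~\ref{as2}, for $l\ne i$,
\begin{equation}\label{eq:exp}
 \widehat I(F_l,F_i)-I(F_l,F_i)=(\widehat F_l-F_l)S_{F_i}+(\widehat F_i-F_i)\psi_{li}+o_P(N^{-1/2}),
\end{equation}
where $\psi_{li}(z)=\int\kappa_{F_i}(x,z)\,dF_l(x)$. If $F_1=\dots=F_k$, then \eqref{eq:exp} holds without Assumption~\ref{as2}, with $\psi_{li}=1-S_{F_1}$. In both cases,
\[
 \sqrt N(\widehat{\mathcal I}-\mathcal I)\xrightarrow{d}N_k(0,\Sigma),\qquad
 \Sigma=\sum_{l}\tau_l^{-1}\operatorname{Cov}_{F_l}(\zeta_l),
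\]
where $\zeta_l$ has components $\zeta_l^{(i)}=\tau_lS_{F_i}$ for $i\ne l$ and $\zeta_l^{(l)}=\sum_{i\ne l}\tau_i\psi_{il}$. The conditional distribution of $\sqrt N(\widehat{\mathcal I}^*-\widehat{\mathcal I})$ given the data converges in probability to the same limit.
\end{theorem}
\begin{proof}See Appendix~\ref{A4}.\end{proof}

\subsection{Hypothesis Testing and Confidence Intervals}
For two samples with $F=G$, the statistic $nn'\widehat I(G,F)$ has exactly the Mann--Whitney null distribution \citep{anderson,holcombe}. For $k$ samples from a common distribution, \eqref{eq:exp} gives $\widehat{\mathcal I}_i-1/2=\bar S-\bar S_i+o_P(N^{-1/2})$. Here $\bar S_i$ and $\bar S$ are the group means and the overall mean of the uniform scores $S_{F_1}(X)$. Consequently,
\[
 12\sum_{i=1}^kn_i\bigl(\widehat{\mathcal I}_i-\tfrac12\bigr)^2\xrightarrow{d}\chi^2_{k-1}
\]
for every common distribution in $\cP$, and no covariance matrix has to be estimated. By Theorem~\ref{thm:rate}, the resulting test is consistent whenever some $\mathcal I_i$ stays away from $1/2$.

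For confidence statements, let $q^*$ be the conditional $(1-\alpha)$-quantile of $\max_i|\widehat{\mathcal I}_i^*-\widehat{\mathcal I}_i|$. In the setting of Theorem~\ref{thm:clt}, if $\Sigma\ne0$, the intervals $\widehat{\mathcal I}_i\pm q^*$ have asymptotic simultaneous coverage $1-\alpha$.

\section{Examples}\label{sec:ex}
\begin{example}\label{ex:normal}
{\bf (Equal Marginals)} Suppose that $F$ is invariant under permutations of the coordinates and under $x\mapsto-x$. Then $U_j(b)=P(-\|X\|_\infty\le b)$ satisfies \eqref{eq:peel}, so
\[
 I(G,F)=P(\|Y\|_\infty\le\|X\|_\infty)
\]
for independent $X\sim F$ and $Y\sim G$. This applies to both species in Section~\ref{sec:mot}. If $X$ has independent coordinates and $\varrho\to1$ for $Y$, the probability tends to the chance that one given member of $d+1$ exchangeable variables is not the largest, which is $d/(d+1)$.
\end{example}

\begin{example}\label{ex:indep}
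{\bf (No Property Is Redundant)} Let $d\ge2$, let $f$ be the density of $F$, and put $\vartheta(u)=3u^2-2u^3$. Each index below has five of the six properties and differs from every $I_w$. It therefore violates the remaining one.
\begin{center}
\begin{tabular}{ll}
\hline
Index & Violates\\
\hline
$\vartheta(I(G,F))$ & (P1)\\
$\int S_F^2\,dG$ & (P2)\\
$\int\vartheta(S_F)\,dG$ & (P3)\\
$I$ after a fixed rotation of two axes by $45^\circ$ & (P4)\\
the mean of the $d$ marginal indices \eqref{eq:uni} & (P5)\\
$\int_{\{f>0\}}S_F\,dG$ & (P6)\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Discussion}\label{sec:disc}
The univariate rank-based overlap index has exactly one symmetric joint extension with the same properties. This extension is a hypervolume overlap in Hutchinson's sense, it can be estimated at the optimal rate without smoothing, and it admits tests and simultaneous intervals. The componentwise indices of \citet{beck} remain useful for locating a difference in a particular trait.

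The characterization also shows what cannot be achieved. As in one dimension, the value $1/2$ does not imply equal distributions. By Example~\ref{ex:normal}, bivariate standard normal distributions with correlations $\varrho$ and $-\varrho$ have overlap $1/2$ in both directions. A symmetric index that separates them must give up one of (P1)--(P6).

Our results concern absolutely continuous traits, so ties are not covered. The normal limit under alternatives requires Assumption~\ref{as2} and a fixed dimension. We have not examined the small-sample coverage of the intervals.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop}}\label{A1}
\emph{Existence.} Perform $n$ rounds. In each round, every $j\in\cJ$ in turn removes a set of $F$-mass $w_j/n$, consisting of the remaining points with the smallest values of $\ell_j$. Let $A_j^n$ be the set removed by $j$, put $U_j^n(b)=F(A_j^n\cap\{\ell_j\le b\})/w_j$, and define $u_j^n$ and $S^n$ accordingly. If $j$ removes $x$ in round $\nu$, then $u_j^n(x)\le\nu/n$, and $u_i^n(x)\ge(\nu-1)/n$ for all $i\in\cJ$. Hence $0\le u_j^n-S^n\le1/n$ on $A_j^n$.

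Along a subsequence, $\one_{A_j^n}$ converges weakly-$*$ in $L^\infty(F)$ to some $\chi_j\ge0$, with $\sum_j\chi_j=1$. Then $U_j^n$ converges pointwise, and hence uniformly, to the continuous distribution function $U_j$ of $\ell_j$ under $\chi_jF/w_j$. It follows that $\int\chi_j(u_j-S)\,dF=0$. Thus $S=u_j$ is uniform under $\chi_jF/w_j$, and $S$ is uniform under $F$.

It remains to show that ties $u_i=u_j=S$ with $i\ne j$ are $F$-null, since then $\chi_j=\one\{u_j=S\}$ almost surely and \eqref{eq:peel} follows. We may ignore the levels $0$, $1$ and the countably many levels at which some $U_j$ is flat. If $i$ and $j$ belong to different axes, the remaining ties lie on the Lebesgue-null graph $\{\ell_i=b_i(U_j(\ell_j))\}$. If they are opposite, a tie at level $t$ would confine $\{S\ge t\}$ to a hyperplane, although this set has mass $1-t$.

\emph{Stability and uniqueness.} Let $(U_j)$ and $(U'_j)$ be peelings of $F$ and $F'$, and put $D_j=U_j-U_j'$. For $0<t<1$, let $E_j=\{b:D_j(b)>0,\ U_j'(b)\le t\}$ and
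\[
 E=\{x:\ell_{J(x)}(x)\in E_{J(x)}\},\qquad E'=\{x:\ell_{J'(x)}(x)\in E_{J'(x)}\}.
\]
If $x\in E$, $j=J(x)$ and $i=J'(x)$, then $u_i'(x)\le u_j'(x)<u_j(x)\le u_i(x)$. So $E\subset E'$. With $c_j=\max\{b:U_j'(b)\le t\}$ we obtain
\[
 \|F-F'\|\ge F(E)-F'(E')=\sum_jw_j\int_{E_j}dD_j=\sum_jw_j\max\{D_j(c_j),0\}.
\]
The last equality holds because $D_j$ is continuous, of bounded variation and zero at $-\infty$, so that every completed positive excursion contributes zero. Thus $U_j'(b)\le t$ implies $U_j(b)\le t+\|F-F'\|/w_j$. This gives $D_j\le\|F-F'\|/w_j$. Exchanging the two peelings proves the bound, and taking $F=F'$ proves uniqueness. \qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{A2}
\emph{Sufficiency.} Properties (P1) and (P2) follow from \eqref{eq:index} and the uniformity of $S_F$. The map $\phi$ in (P4) carries a peeling of $F$ to a peeling of $\phi F$, which gives (P4). The distribution $G=F(\,\cdot\mid B_t(F))$ has $I_w(G,F)=(1+t)/2$, which gives (P5). Proposition~\ref{prop} gives (P6). For (P3), note that
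\[
 I_w(G,F)=\sum_{j\in\cJ}\int_{\{J_G=j\}}S_F\,dG\le\sum_{j\in\cJ}w_j\int U_j^F\,dU_j^G ,
\]
and that $\int U_j^F\,dU_j^G+\int U_j^G\,dU_j^F=1$.

The index determines the continuous function $S_F$. It therefore determines the weights, because
\[
 w_j=F\bigl\{x:\ell_j(x)=\inf\{\ell_j(z):S_F(z)\ge S_F(x)\}\bigr\}.
\]
Signed permutations of the coordinates permute the faces transitively, and they permute the weights in the same way. So $I_w$ is invariant under them exactly when the weights are equal.

\medskip\noindent
\emph{Necessity.} Let $I$ satisfy (P1)--(P6). By (P1), $I(\cdot,F)$ extends to a positive linear functional on $L^1(\R^d)$ of norm at most one. Hence
\[
 I(G,F)=\int\sigma_F\,dG
\]
for a function $0\le\sigma_F\le1$ that is unique Lebesgue-almost everywhere. By (P6), $F\mapsto\sigma_F$ is continuous from $(\cP,\|\cdot\|)$ to $L^\infty(\R^d)$. Call a map \emph{admissible} if it applies an increasing piecewise linear bijection of $\R$ to each coordinate. By (P4),
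\begin{equation}\label{eq:inv}
 \sigma_{\phi F}\circ\phi=\sigma_F\quad\text{a.e., for every admissible }\phi .
\end{equation}

\medskip\noindent
\emph{Step 1: balanced distributions.} A \emph{frame} is a finite family of compact nondegenerate boxes, called cells, whose projections on each axis are pairwise disjoint. We call $\mu\in\cP$ \emph{balanced} on a frame if it is carried by the union of the cells and $\sigma_\mu$ has Lebesgue essential supremum one on every cell. This includes cells of $\mu$-mass zero.

Every frame $\{C_1,\dots,C_q\}$ has a balanced distribution of the form $\mu_p=\sum_ip_i\,{\rm Unif}(C_i)$. Indeed, let $\mathcal K_i$ be the set of probability vectors $p$ for which $\sigma_{\mu_p}$ has essential supremum one on $C_i$. These sets are closed by (P6). By (P5), each $p$ lies in some $\mathcal K_i$ with $p_i>0$. By the lemma of \citet{kkm}, closed subsets of a simplex with this covering property have a common point.

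Next, let $\cC\subset\cC'$ be frames, and let $\mu$ and $\mu'$ be balanced on $\cC$ and $\cC'$, respectively. We claim that
\begin{equation}\label{eq:reg}
 \mu'(C)\le\mu(C)\qquad\text{for every }C\in\cC .
\end{equation}
Fix $C$ and $\eta>0$. In the interior of $C$, choose a Lebesgue point $z_C$ of $\sigma_\mu$ with value above $1-\eta$. In the interior of each other cell $D\in\cC$, choose a Lebesgue point $z_D$ of $\sigma_{\mu'}$ with value above $1-\eta$. Let $\phi'$ be admissible, equal to $x\mapsto z_C+\varepsilon(x-z_C)$ on $C$, and equal to the identity on the other cells of $\cC'$. Let $\phi$ be admissible, contract each such $D$ towards $z_D$ in the same way, and equal the identity on $C$. These maps exist because the projections of the cells are disjoint.

By \eqref{eq:inv}, $\sigma_{\phi\mu}=\sigma_\mu$ a.e.\ on $C$, and $\sigma_{\phi'\mu'}=\sigma_{\mu'}$ a.e.\ on each $D$. So (P3), applied to $\phi'\mu'$ and $\phi\mu$, gives
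\[
 1\ge\int_C\sigma_\mu\bigl(z_C+\varepsilon(x-z_C)\bigr)\,d\mu'(x)
 +\sum_{D}\int_D\sigma_{\mu'}\bigl(z_D+\varepsilon(x-z_D)\bigr)\,d\mu(x).
\]
As $\varepsilon\to0$, the bounded integrands converge in measure to their values at $z_C$ and $z_D$. Hence $1\ge(1-\eta)\{\mu'(C)+1-\mu(C)\}$, and \eqref{eq:reg} follows as $\eta\to0$. Taking $\cC=\cC'$ shows that all balanced distributions on a frame give the same masses to its cells.

\medskip\noindent
\emph{Step 2: a lottery on finite sets.} A \emph{configuration} is a finite nonempty set $K\subset\R^d$ in which no two points share a coordinate. Its \emph{type} is the collection of its $d$ coordinate orders. Surround the points by small cubes that form a frame, and let $p^K(x)$ be the balanced mass of the cube around $x$. Two frames with the same coordinate orders are related by an admissible map, so $p^K$ depends only on the type. It has two further properties.
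\begin{itemize}
\item[(R)] If $x\in K\subset K'$, then $p^{K'}(x)\le p^K(x)$.
\item[(C)] Let $L\subset K$ be a \emph{cluster}, that is, consecutive in each coordinate order. If all but one point of $L$ are deleted, the surviving point receives the mass $p^K(L)$, and the masses outside $L$ do not change.
\end{itemize}
Property (R) is \eqref{eq:reg}. For (C), replace the cubes of $L$ by the smallest box containing them. This gives a frame, and a distribution that was balanced on the old frame is balanced on the new one.

\medskip\noindent
\emph{Step 3: the lottery selects extreme points with fixed probabilities.} Let $e_j(K)$ be the point of $K$ that minimizes $\ell_j$, and define $w_j=\inf_Kp^K(e_j(K))$. We show that
\begin{equation}\label{eq:dict}
 \sum_jw_j=1\qquad\text{and}\qquad p^K=\sum_jw_j\delta_{e_j(K)}\quad\text{for every }K .
\end{equation}

Write $\ell_j(x)=\langle v_j,x\rangle$ and put $c=1/(2\sqrt d)$. For $x$ in the closed unit ball, choose $j$ minimizing $\ell_j(x)$. The squares of the coordinates of $x$ on the other axes sum to at most $1-1/d$. The box spanned by $x$ and $-2v_j$ therefore lies in $\{\ell_j\le0\}$, and its orthogonal projection on the hyperplane $\{\ell_j=c\}$ lies in the open unit ball. Enlarging it slightly, we get a compact box $R$ of \emph{direction} $j$ with the following properties: $x$ and $-2v_j$ are interior points of $R$, we have $\ell_j<c$ on $R$, and the projection of $R$ on $\{\ell_j=c\}$ lies in the open unit ball. By compactness, the interiors of some $M$ such boxes cover the closed unit ball. We include at least one box of each direction. The number $M$ depends only on $d$.

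Fix $\varepsilon>0$ and configurations $K_j$ with $p^{K_j}(e_j(K_j))\le w_j+\varepsilon$. For each covering box $R$, of direction $j$, we place a copy $Z_R$ of $K_j\setminus\{e_j(K_j)\}$ in the open unit ball, preserving all coordinate orders. The values of $\ell_j$ on $Z_R$ are taken close to $c$. On every other axis, a point is put just below or just above the range of $R$, according to whether it lies below or above $e_j(K_j)$. All points of $Z_R$ are then close to vertices of the projection of $R$, so they do lie in the open ball. For each $j$, also choose a \emph{pole} $y_j$ so close to $-2v_j$ that it belongs to all covering boxes of direction $j$. With generic choices, the poles and the sets $Z_R$ together form a configuration $K^*$ with $e_j(K^*)=y_j$.

Let $R$ have direction $j$, and put $L=K^*\cap R$ and $K'=L\cup Z_R$. Then $L$ is a cluster of $K'$. Collapsing it yields the type of $K_j$, with $L$ in the role of $e_j(K_j)$. By (C), $p^{K'}(L)\le w_j+\varepsilon$. On the other hand, $y_j=e_j(K')\in L$, so $p^{K'}(y_j)\ge w_j$. By (R),
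\[
 p^{K^*}(y_j)\le w_j+\varepsilon,\qquad p^{K^*}(L\setminus\{y_j\})\le\varepsilon .
\]
Every point of $K^*$ other than a pole lies in a covering box. Hence $1\le\sum_jw_j+(m+M)\varepsilon$, and so $\sum_jw_j\ge1$.

If the $m$ extreme points of $K$ are distinct, the inequalities $p^K(e_j(K))\ge w_j$ now force \eqref{eq:dict} for $K$. For general $K$, replace each point by a tiny cluster with $m$ distinct extreme points and apply (C). This proves \eqref{eq:dict}. Let $\cJ=\{j:w_j>0\}$.

\medskip\noindent
\emph{Step 4: an inequality for finite sets.} For a configuration $K$, put
\[
 B(K)=\{x:\ell_j(x)\ge\ell_j(e_j(K))\text{ for all }j\in\cJ\}.
\]
We claim that, if $F\in\cP$ and all points of $K$ are Lebesgue points of $\sigma_F$, then
\begin{equation}\label{eq:key}
 \sum_jw_j\,\sigma_F(e_j(K))+F(B(K))\le1 .
\end{equation}

Let $\mu$ be the mixture, with weights $p^K$, of the uniform distributions on the cubes of half-width $\varepsilon$ around the points of $K$. Let $V_\varepsilon$ be the set of $z\in B(K)$ each of whose coordinates differs by more than $\varepsilon$ from the corresponding coordinate of every point of $K$. A small cube $C$ around $z\in V_\varepsilon$ can be added to the frame. By \eqref{eq:dict}, it receives no mass and leaves the other masses unchanged. By Step~1, $\mu$ is therefore balanced on the enlarged frame, and $\sigma_\mu$ has essential supremum one on $C$.

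Any two compact nondegenerate boxes in the interior of $C$ are mapped affinely onto each other by an admissible map that fixes $\mu$. By \eqref{eq:inv}, $\sigma_\mu$ has the same average over both. So $\sigma_\mu$ is a.e.\ constant on $C$, and the constant is one. Thus $I(F,\mu)\ge F(V_\varepsilon)$. As $\varepsilon\to0$, we have $F(V_\varepsilon)\to F(B(K))$ and $I(\mu,F)\to\sum_jw_j\sigma_F(e_j(K))$. Now (P3) gives \eqref{eq:key}.

\medskip\noindent
\emph{Step 5: identification.} Let $G\in\cP$, $Y\sim G$, and consider the $w$-peeling of $G$. Draw $T\sim U(0,1)$. Given $T$, draw independent points $Y_j$, $j\in\cJ$, from the conditional distribution of $Y$ given $(J_G(Y),S_G(Y))=(j,T)$. Then $Y_j\sim G(\,\cdot\mid J_G=j)$, so $Y_j$ is almost surely a Lebesgue point of $\sigma_F$. Also, almost surely, $\ell_j(Y_j)=b_j(T)$ and $\ell_i(Y_j)>b_i(T)$ for $i\in\cJ\setminus\{j\}$. Since $T$ and $\ell_j(Y_j)$ determine each other, the coordinates of $Y_j$ on the other axes have atomless conditional distributions given $T$. Hence $K=\{Y_j:j\in\cJ\}$ is almost surely a configuration with $e_j(K)=Y_j$ for $j\in\cJ$ and $B(K)=B_T(G)$. Taking expectations in \eqref{eq:key} gives
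\[
 I(G,F)+I_w(F,G)\le1\qquad\text{for all }F,G\in\cP .
\]

Apply this to $G=(1-\varepsilon)F+\varepsilon G'$, where $G'\in\cP$. Properties (P1) and (P2), used for both indices, give
\[
 I(G,F)=\frac{1-\varepsilon}2+\varepsilon I(G',F),\qquad
 I_w(F,G)=\frac{1/2-\varepsilon I_w(G',G)}{1-\varepsilon}.
\]
Since $(1-\varepsilon)+(1-\varepsilon)^{-1}\ge2$, we get $I(G',F)\le I_w(G',G)/(1-\varepsilon)$. Letting $\varepsilon\to0$ and using Proposition~\ref{prop} yields $I(G',F)\le I_w(G',F)$ for all $G'$. That is, $\sigma_F\le S_F$ a.e. Both functions have $F$-integral $1/2$, so they agree a.e.\ if $F$ has an everywhere positive density. Such $F$ are dense in $(\cP,\|\cdot\|)$, and both indices satisfy (P6). Hence $I=I_w$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{A3}
Here $u_j$, $S$ and $J$ refer to the peeling of $F$ with equal weights. Put $h=m/(n+1)$, and call $\Omega_r=\widehat B_{r-1}\setminus\widehat B_r$ the $r$th \emph{block}. Round $\nu$ consists of the steps $r=m(\nu-1)+j$, $j=1,\dots,m$. For $m\nu\le n$, define
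\[
 \theta_j(\nu)=u_j\bigl(X_{(m(\nu-1)+j)}\bigr),\qquad\theta_j(0)=0 .
\]
This is the time at which the population face $j$ reaches the position that the sample face $j$ has after $\nu$ rounds. It is nondecreasing in $\nu$, and
\begin{equation}\label{eq:sand}
 \{u_j>\theta_j(\nu)\text{ for all }j\}\subset\widehat B_{m\nu}\subset\{u_j\ge\theta_j(\nu)\text{ for all }j\}.
\end{equation}

\medskip\noindent
\emph{An exponential moment bound.} Add an independent observation $X_{n+1}\sim F$, and let $X^+_{(r)}$ be the removal order in the enlarged sample. Almost surely, $X_{n+1}\in\Omega_r$ if and only if $X_{n+1}=X^+_{(r)}$. By exchangeability, for bounded $g$,
\[
 E\int_{\Omega_r}g(S)\,dF=\frac1{n+1}\,E\,g\bigl(S(X^+_{(r)})\bigr).
\]
By induction on $r$, the points remaining in the original sample also remain in the enlarged one. Therefore $S(X^+_{(r)})\le u_{j_r}(X^+_{(r)})\le u_{j_r}(X_{(r)})$.

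Let $0<|\gamma|h\le1/2$, and put
\[
 W_\nu=1+\int_{\R^d\setminus\widehat B_{m\nu}}\gamma e^{\gamma S}\,dF,\qquad
 Z_\nu=\frac1m\sum_je^{\gamma\theta_j(\nu)} .
\]
The function $g(t)=\gamma e^{\gamma t}$ is increasing for either sign of $\gamma$. Summing over one round thus gives
\begin{equation}\label{eq:rec}
 EW_\nu-EW_{\nu-1}\le\gamma h\,EZ_\nu .
\end{equation}
By \eqref{eq:sand}, the complement of $\widehat B_{m\nu}$ contains $\bigcup_j\{J=j,\ S<\theta_j(\nu)\}$. By \eqref{eq:peel}, the $F$-integral of $\gamma e^{\gamma S}$ over this union is $Z_\nu-1$. Hence $W_\nu\ge Z_\nu$ if $\gamma>0$, and $0<W_\nu\le Z_\nu$ if $\gamma<0$. In both cases \eqref{eq:rec} yields $EW_\nu\le(1-\gamma h)^{-\nu}$. For $\gamma>0$, this also bounds $EZ_\nu$.

For $\gamma<0$, put $q=\lceil1/(|\gamma|h)\rceil$. Now $Z_\nu$ is nonincreasing, so for $\nu\ge q$ summing \eqref{eq:rec} over the last $q$ rounds gives
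\[
 EZ_\nu\le q|\gamma|h\,EZ_\nu\le EW_{\nu-q}\le(1-\gamma h)^{q-\nu}.
\]
The final bound also holds for $\nu<q$, because $Z_\nu\le1$. Moreover, $(1-\gamma h)^q\le e^{3/2}<5$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we conclude that
\begin{equation}\label{eq:mgf}
 \sum_jE\,e^{\gamma(\theta_j(\nu)-\nu h)}\le c_\gamma\,m\,e^{\nu\gamma^2h^2},
\end{equation}
where $c_\gamma=1$ for $\gamma>0$ and $c_\gamma=5$ for $\gamma<0$. For $0<\varepsilon\le1$, take $\gamma=\pm\varepsilon/(2h)$ and use $\nu h\le1$ to get
\begin{equation}\label{eq:tail}
\begin{aligned}
 P\bigl(\max_j\theta_j(\nu)\ge\nu h+\varepsilon\bigr)&\le m\,e^{-\varepsilon^2/(4h)},\\
 P\bigl(\min_j\theta_j(\nu)\le\nu h-\varepsilon\bigr)&\le5m\,e^{-\varepsilon^2/(4h)} .
\end{aligned}
\end{equation}

\medskip\noindent
\emph{Part (a).} We may assume $\varepsilon\le1$. If $x\in\widehat B_{m\nu}$, then $\widehat S(x)\ge\nu h$. Otherwise $\widehat S(x)\le(m\nu-1)/n\le\nu h$.

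Suppose that $\widehat S(x)<S(x)-\varepsilon-h$, and let $\nu=\lfloor(S(x)-\varepsilon)/h\rfloor$. Then $\widehat S(x)<\nu h<1$, so $m\le m\nu\le n$ and $x\notin\widehat B_{m\nu}$. By \eqref{eq:sand}, $\max_j\theta_j(\nu)\ge S(x)\ge\nu h+\varepsilon$.

Suppose that $\widehat S(x)>S(x)+\varepsilon+h$, and let $\nu=\lceil(S(x)+\varepsilon)/h\rceil$. Then $\nu h<\widehat S(x)\le1$, so $m\nu\le n$ and $x\in\widehat B_{m\nu}$. By \eqref{eq:sand}, $\min_j\theta_j(\nu)\le S(x)\le\nu h-\varepsilon$. In both cases $\nu$ is deterministic, and (a) follows from \eqref{eq:tail}.

\medskip\noindent
\emph{Part (b).} Integrating (a) shows that $E|\widehat S(x)-S(x)|\le C\sqrt{d\log(2d)/n}$ for all $x$. (For $d>n$ this is trivial.) Given the $X$-sample, $\widehat I$ is a mean of $n'$ independent variables in $[0,1]$ with expectation $\int\widehat S\,dG$. The upper bound follows from Fubini's theorem.

For the lower bound, let arm $j$ be the set of points with $\ell_j\in[-4,-3]\cup[-2,-1]$ whose coordinates on the other axes lie in $[-1,1]$. If a distribution gives mass $1/m$ to each arm, its peeling consists of the conditional distribution functions of $\ell_j$ on arm $j$. Let $F_0$ be uniform on the union of the arms. For $s=1,\dots,d$ and $\varepsilon\le1/2$, obtain $F_s$ by multiplying the density by $1-2\varepsilon$ on the outer piece of arm $2s-1$ and by $1+2\varepsilon$ on its inner piece. For $G={\rm Unif}([-3,-2]^d)$ we have $I(G,F_0)=1/2$ and $I(G,F_s)=1/2-\varepsilon$.

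The densities satisfy $\int f_sf_{s'}/f_0=1+(2\varepsilon^2/d)\one\{s=s'\}$. The $\chi^2$-divergence of $d^{-1}\sum_sF_s^{\otimes n}$ from $F_0^{\otimes n}$ is therefore
\[
 d^{-1}\bigl\{(1+2\varepsilon^2/d)^n-1\bigr\}\le1\qquad\text{for }\varepsilon^2=\min\Bigl\{\frac14,\frac{d\log(1+d)}{2n}\Bigr\}.
\]
Their total variation distance is then at most $1/2$, so every estimator has maximal risk at least $\varepsilon/4$. Finally, let $F=F_0$ and $G=p\,{\rm Unif}([-1,1]^d)+(1-p)\,{\rm Unif}([5,6]^d)$. Then $I(G,F)=p$ is a Bernoulli parameter, which gives the term $c/\sqrt{n'}$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{A4}
We keep the notation of Appendix~\ref{A3} for one sample of size $n$ from $F$. Write $\widehat F$ for its empirical distribution and $\Gn=\sqrt n(\widehat F-F)$. For every $F\in\cP$, \eqref{eq:tail} and a union bound give
\[
 \delta_n:=\max_{j,\nu}|\theta_j(\nu)-\nu h|=O_P\bigl(\sqrt{\log n/n}\bigr).
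\]
Given $X_{(1)},\dots,X_{(r-1)}$, the remaining observations are independent with distribution $F(\,\cdot\mid\widehat B_{r-1})$. The block masses $\xi_r=F(\Omega_r)$ are distributed as the successive spacings of $n$ independent uniform variables \citep{tukey}. In particular, $\max_r\xi_r=O_P(\log n/n)$ and $\max_r|F(\widehat B_r)-1+r/n|=O_P(n^{-1/2})$. By Donsker's theorem, the processes
\[
 \beta_j(t)=\sqrt n\sum_{\nu\le t/h}\bigl(m\,\xi_{m(\nu-1)+j}-h\bigr)
\]
are uniformly bounded in probability and asymptotically equicontinuous. We put $y_j(t)=\sqrt n(\theta_j(\nu)-\nu h)$ with $\nu=\lfloor t/h\rfloor$. In Steps 1--4, $F$ satisfies Assumption~\ref{as2} with open box $O$.

\medskip\noindent
\emph{Step 1: regularity.} For $0<t<1$, the box $B_t$ is compact, nondegenerate and contained in $O$. If $U_j$ were flat at level $t$, then $S=t$ on a slab of positive mass, which is impossible. So $b_j$ is the continuous inverse of $U_j$ on $(0,1)$. The section of $\{u_j=S\}$ at $\ell_j=b_j(t)$ is face $j$ of $B_t$. By Fubini's theorem, $U_j'(b)=m\varphi_j(U_j(b))$, and hence $b_j'=1/(m\varphi_j)$.

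Let $\Phi(\theta)=1-F\{\ell_j\ge b_j(\theta_j)\text{ for all }j\}$ for $\theta\in(0,1)^m$. Near the diagonal, $\Phi_j=\partial\Phi/\partial\theta_j$ equals $b_j'(\theta_j)$ times the integral of the density over face $j$. It is continuous, and it is continuously differentiable in the variables $\theta_i$, $i\ne j$. At $\theta=t\one$ we have $m\Phi_j=1$ and $m\,\partial\Phi_j/\partial\theta_i=-Q_{ji}(t)$. Expanding around $\theta_j\one$, and using the continuity and the zero row sums of $Q$, we obtain
\begin{equation}\label{eq:lin}
 \frac1{m\Phi_j(\theta)}=1+[Q(t)(\theta-t\one)]_j+o(|\theta-t\one|),
\end{equation}
uniformly for $t$ in compact subintervals of $(0,1)$.

\medskip\noindent
\emph{Step 2: a linear equation.} Fix $0<a<a'<1$. The following statements hold with probability tending to one, uniformly over $\nu h\in[a,a']$. For $r=m(\nu-1)+j$, the mean value theorem gives
\[
 \xi_r=\Phi_j(\theta^*)\{\theta_j(\nu)-\theta_j(\nu-1)\},
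\]
with $\theta^*$ coordinatewise between $\theta(\nu-1)$ and $\theta(\nu)$. Since $\delta_n\to0$ in probability, these increments are $O_P(\log n/n)$. By \eqref{eq:lin}, the increment of $y_j-\beta_j$ in round $\nu$ equals
\[
 m\xi_r\bigl\{[Q(\nu h)\,y^-]_j+o_P(1)(1+|y^-|)\bigr\},\qquad y^-=y((\nu-1)h).
\]
Now $y(a)=O_P(1)$ by \eqref{eq:tail}, and $\sum_r\xi_r\le1$. The discrete Gronwall inequality shows that $\sup_{[a,a']}|y|=O_P(1)$. The sums $\sum_{\nu\le t/h}m\xi_{m(\nu-1)+j}$ converge to $t$ uniformly. Hence $y$ is asymptotically equicontinuous on $[a,a']$, and summing the increments gives, uniformly on that interval,
\begin{equation}\label{eq:ode}
 y(t)=y(a)+\beta(t)-\beta(a)+\int_a^tQ(v)y(v)\,dv+o_P(1).
\end{equation}

\medskip\noindent
\emph{Step 3: the driving process.} We show that, for fixed $j$ and $t\in(0,1)$,
\begin{equation}\label{eq:noise}
 \beta_j(t)=-m\,\Gn(A)+o_P(1),\qquad A=\{J=j,\ S\le t\}.
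\end{equation}
Let $\widehat A$ be the union of the blocks cut by face $j$ in the first $\nu_0=\lfloor t/h\rfloor$ rounds. Each block contains exactly one observation, so $\beta_j(t)=-m\,\Gn(\widehat A)+o(1)$.

If $x$ lies in the block cut by face $i$ in round $\nu$, then \eqref{eq:sand} implies
\begin{equation}\label{eq:loc}
 |S(x)-\nu h|\le\delta_n+h,\qquad u_i(x)-S(x)\le2\delta_n+h .
\end{equation}
At a point of $\widehat A\triangle A$, therefore, either $S$ is within $2\delta_n+2h$ of $t$, or the two smallest values $u_i$ differ by at most that amount. Ties are $F$-null and $S$ is uniform. Hence both $F(\widehat A\triangle A)$ and $\widehat F(\widehat A\triangle A)$ tend to zero in probability and in mean.

On $\Omega_r$, the function $g=\one_{\widehat A}-\one_A$ equals the deterministic function $g_r=\one\{j_r=j,\ r\le m\nu_0\}-\one_A$. Put $N_r=n-r+1$ and
\[
 V_r(x)=F\bigl(\widehat B_{r-1}\cap\{\ell_{j_r}>\ell_{j_r}(x)\}\bigr),\qquad
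 \Lambda_r(\chi)=\int_{\Omega_r}\chi\,\frac{N_r}{V_r}\,dF
\]
for bounded $\chi$. Condition on the first $r-1$ removed points. A point $x\in\widehat B_{r-1}$ lies in $\Omega_r$ with probability $\{V_r(x)/F(\widehat B_{r-1})\}^{N_r}$, and $X_{(r)}$ has $F$-density $N_rV_r^{N_r-1}/F(\widehat B_{r-1})^{N_r}$ on $\widehat B_{r-1}$. So $\Lambda_r(\chi)$ and $\chi(X_{(r)})$ have the same conditional mean. Also, $\Lambda_r(1)=N_r\log\{F(\widehat B_{r-1})/F(\widehat B_r)\}$ is standard exponential. With $p_r=E|g_r(X_{(r)})|$, the Cauchy--Schwarz inequality gives
\[
 E\Lambda_r(g_r)^2\le E\bigl[\Lambda_r(|g_r|)^{1/2}\Lambda_r(1)^{3/2}\bigr]\le\sqrt{6p_r}.
\]
Fix $t'\in(t,1)$. Since $\sum_rp_r=o(n)$, the martingale sum
\[
 M_n=\sum_{r\le t'n}\{g_r(X_{(r)})-\Lambda_r(g_r)\}
\]
satisfies $EM_n^2\le\sum_r(2p_r+2\sqrt{6p_r})=o(n)$. With probability tending to one, $g$ vanishes outside the blocks with $r\le t'n$. On these blocks, $N_r/(nV_r)=1+O_P(n^{-1/2})$ uniformly. Thus
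\[
 \Gn g=n^{-1/2}M_n+O_P(1)\,F|g|=o_P(1),
\]
which proves \eqref{eq:noise}. Both sides of \eqref{eq:noise} are asymptotically equicontinuous in $t$, so it holds uniformly on $[a,a']$.

\medskip\noindent
\emph{Step 4: the expansion.} Insert \eqref{eq:noise} into \eqref{eq:ode}. Variation of constants and Gronwall's inequality give
\[
 y_j(t)=[\Pi(a,t)y(a)]_j-\Gn\bigl[m\,\Pi_{jJ}(S,t)\one\{a<S\le t\}\bigr]+o_P(1).
\]
By \eqref{eq:mgf} with $\gamma=\pm\sqrt{n/a}$, we have $\limsup_nE|y(a)|\le C_d\sqrt a$. The matrices $\Pi$ are stochastic, so the first term has the same order. Replacing $\one\{a<S\le t\}$ by $\one\{0<S\le t\}$ changes the second term by a centered variable of variance at most $m^2a$. Letting $a\to0$, we get
\[
 y_j(t)=-\Gn\bigl[m\,\Pi_{jJ}(S,t)\one\{0<S\le t\}\bigr]+o_P(1).
\]

Lebesgue-almost every $x\in O$ has $t=S(x)\in(0,1)$ and a unique minimizing face $j=J(x)$. By \eqref{eq:loc}, with probability tending to one, $x$ lies in a block cut by face $j$, in a round $\nu$ with $\nu h=t+o_P(1)$. Then $\theta_j(\nu-1)\le t\le\theta_j(\nu)$ and $\widehat S(x)=\nu h+O(1/n)$. By equicontinuity of $y$,
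\[
 \sqrt n\{\widehat S(x)-S(x)\}=-y_j(t)+o_P(1)=\Gn\kappa_F(x,\cdot)+o_P(1).
\]
For $x\notin O$ the outer identity is trivial, since $S(x)=0$ and $\widehat S(x)\le m/n$. By Theorem~\ref{thm:rate}(a) and $0\le\kappa_F\le m$, the remainder has second moments bounded uniformly in $x$ and $n$. It therefore tends to zero in mean for almost every $x$. Dominated convergence gives, for every $G\in\cP$,
\begin{equation}\label{eq:int}
 \sqrt n\int(\widehat S-S)\,dG=\Gn\Bigl[\int\kappa_F(x,\cdot)\,dG(x)\Bigr]+o_P(1).
\end{equation}

\medskip\noindent
\emph{Step 5: equal distributions.} Let $F\in\cP$ be arbitrary. Since $\widehat F\widehat S=(n-1)/(2n)$ and $FS=1/2$,
\[
 \sqrt n\int(\widehat S-S)\,dF=-\Gn\widehat S+o(1).
\]
Up to a uniform error of $1/n$, the function $\widehat S-S$ is the average of $\one_{\widehat B_r}-\one\{S\ge r/n\}$ over $r$. By \eqref{eq:sand}, $\max_rF(\widehat B_r\triangle\{S\ge r/n\})\to0$ in probability. Boxes form a Donsker class, so $\Gn(\widehat S-S)=o_P(1)$. Hence \eqref{eq:int} holds for $G=F$, with $1-S$ as the function in brackets.

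\medskip\noindent
\emph{Step 6: conclusion.} Let $\widehat G$ be the empirical distribution of an independent sample of size $n'$ from $G$. By Theorem~\ref{thm:rate}(a), the term $(\widehat G-G)(\widehat S-S)$ has second moment $O(1/(nn'))$. Together with \eqref{eq:int}, this proves \eqref{eq:exp}. Summing with the weights $\lambda_l$ gives
\[
 \widehat{\mathcal I}-\mathcal I=\sum_l(\widehat F_l-F_l)\zeta_l+o_P(N^{-1/2}).
\]
The functions $\zeta_l$ are bounded, so the normal limit follows from the central limit theorem.

Unconditionally, the half-samples are independent random samples from $F_1,\dots,F_k$. The same expansion therefore holds for them, with empirical distributions $\widehat F_l^*$. Subtracting,
\[
 \widehat{\mathcal I}^*-\widehat{\mathcal I}=\sum_l(\widehat F_l^*-\widehat F_l)\zeta_l+o_P(N^{-1/2}).
\]
By Markov's inequality, the remainder is also conditionally negligible in probability. Given the data, the summands are independent centered means of samples drawn without replacement from uniformly bounded finite populations, with sampling fractions tending to $1/2$. Their conditional covariance matrices are $n_l^{-1}\{\operatorname{Cov}_{F_l}(\zeta_l)+o_P(1)\}$. Such means are asymptotically normal \citep{hajek}, and the Cram\'er--Wold device completes the proof. \qed

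\end{document}
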